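# Limits to power enhancement of the Lagrange multiplier test for cross-section independence in large panels with non normal errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Yao (2021) proposed a power enhanced test (PET) of cross-section independence, based on the trace of the fourth power of the residual correlation matrix. We determine how far this test can be improved. The setting is a fixed effects panel with $n/T\to c\in(0,\infty)$ and finitely many well-conditioned regressors that are independent of the errors. The errors are i.i.d. over time, with comparable variances and bounded fourth moments. Their joint law across units is arbitrary.

First, we give a necessary and sufficient condition for PET to be consistent at every level. When it fails, no centred trace of a fixed power diverges in probability, so higher powers add no consistently detected alternative. Second, under bounded marginal moments of order $q>4$, we find the exact limiting minimax risk over all tests against alternatives separated in Frobenius norm. The boundary has order $n^{2/q}$, and PET with a slowly diverging critical value attains the risk. Third, the upper-tail Lagrange multiplier test has the boundary $\max(n^{2/q},n^{1/4})$. For $q>8$, its worst-case power between the two boundaries tends to exactly $1/2$.

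## 1. Introduction

We work with the fixed effects regression
$$y_{it}=x_{it}'\beta+\mu_i+\nu_{it},\qquad 1\le i\le n,\quad 1\le t\le T. \tag{1.1}$$
The dimension $k$ of $x_{it}$ is fixed, and the panel grows under the simultaneous limit scheme
$$\text{SIM-L:}\qquad T\to\infty,\qquad c_T=n/T\to c\in(0,\infty).$$
The hypothesis under test is
$$H_0:\quad\text{the coordinates of }\nu_t=(\nu_{1t},\dots,\nu_{nt})'\text{ are independent}.$$
Write $R$ for the correlation matrix of $\nu_t$, and $\hat R$ for the sample correlation matrix of the OLS residuals.

The Lagrange multiplier (LM) test of Breusch and Pagan (1980) rejects when $\operatorname{tr}\hat R^2$ is large. Schott (2005), Pesaran, Ullah and Yamagata (2008) and Baltagi, Feng and Kao (2012) calibrated it for large $n$ and normal errors. Li and Yao (2021) dropped normality, obtaining the test $LM_e$, and introduced PET, which uses $\operatorname{tr}\hat R^4$. Their evidence that PET is more powerful is numerical. Huang, Li and Yao (2023, Remarks 1 and 2) suggest that still higher powers may do better, and leave the effect of the exponent on power as an open problem.

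The optimality theory that we know of concerns Gaussian data. There, Cai and Ma (2013) show that the detection boundary for the Frobenius distance to the identity has order $\sqrt{n/T}$, and that a quadratic statistic attains it. Local power envelopes are given by Onatski, Moreira and Hallin (2013) and by Hansen, Ploberger and Tong (2026). Beyond normality, Chen, Zhang and Zhong (2010) study quadratic tests in a linear model with factorising moments. Yin and Zhou (2026) obtain limit laws for spectral statistics with dependent coordinates, under conditions on quadratic forms and on the sample spectrum. The model of Li and Yao restricts only the marginal moments, and these results do not cover it.

Our first contribution settles the question of the exponent as far as consistency is concerned. Under Assumptions (C1) and (C2) below, PET diverges exactly when an explicit dependence index does. If the centred trace of any fixed power diverges, then so does PET (Theorem 3.1).

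Our second contribution is a lower bound for all tests under bounded moments of order $q>4$, together with a proof that PET attains it, constant included (Theorem 4.1). With the six moments assumed by Li and Yao, the boundary for $\|R-I\|_F$ is $n^{1/3}$. We then show that the upper-tail $LM_e$ test is rate optimal exactly when $q\le8$ (Theorem 5.1).

Section 2 recalls the tests. Sections 3–5 present the three results, and Section 6 concludes. The proofs are in the Appendix.

## 2. OLS regression residuals and trace tests

Let $\tilde x_{it}$ and $\tilde y_{it}$ denote deviations from time averages, and put $X_i=(\tilde x_{i1},\dots,\tilde x_{iT})$. The within estimator and its residuals are
$$\hat\beta=\Big(\sum_iX_iX_i'\Big)^{-1}\sum_{i,t}\tilde x_{it}\tilde y_{it},\qquad \hat\nu_{it}=\tilde y_{it}-\tilde x_{it}'\hat\beta .$$
The matrix $\hat R=(\hat\rho_{ij})$ is $\sum_t\hat\nu_t\hat\nu_t'$ rescaled to have unit diagonal.

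The Marchenko–Pastur moments $m_j=m_j(c_T)$ are given by
$$m_0=1,\qquad m_{j+1}=m_j+c_T\sum_{b=0}^{j-1}m_{j-b}m_b. \tag{2.1}$$
Thus $m_2=1+c_T$ and $m_4=1+6c_T+6c_T^2+c_T^3$. The centred traces are
$$\Gamma_p=\operatorname{tr}\hat R^p-nm_p,\qquad p\ge2 .$$

### 2.1 The extended Lagrange multiplier test ($LM_e$)

The first statistic of Li and Yao is
$$LM_e=\frac{\Gamma_2-c_T^2+c_T}{2c_T}.$$

### 2.2 The power enhanced test (PET)

Their second statistic is $PET=(\operatorname{tr}\hat R^4-\mu_{PET})/\sigma_{PET}$, where
$$\mu_{PET}=n\,m_4\!\left(\tfrac n{T-1}\right)-6c_T(1+c_T)^2-2c_T^2,$$
$$\sigma^2_{PET}=8c_T^4+96c_T^3(1+c_T)^2+16c_T^2(3c_T^2+8c_T+3)^2.$$
We use only two facts about these constants: $\mu_{PET}=nm_4+O(1)$, and $\sigma_{PET}$ has a positive limit.

The trace $\operatorname{tr}\hat R^4$ differs from the entrywise sum $\sum_{i\ne j}\hat\rho_{ij}^4$ by which Li and Yao motivate it. Their calibration is for the trace, and so are our results.

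At nominal level $\alpha\in(0,1)$, each test rejects when its statistic exceeds $\Phi^{-1}(1-\alpha)$, as in Huang, Li and Yao (2023). We call a test *consistent* if its power tends to one at every level. Equivalently, its statistic tends to $+\infty$ in probability.

## 3. Powers above the fourth do not enlarge the consistency set

Put $\sigma_i^2=E\nu_{it}^2$ and $\varepsilon_{it}=\nu_{it}/\sigma_i$. The law of the errors may change with $T$, but the constants in the following assumptions may not.

- **(C1)** The vectors $\nu_1,\dots,\nu_T$ are i.i.d. with mean zero. For some $s_0>1$ and $K_0<\infty$, we have $s_0^{-1}\le\sigma_i^2\le s_0$ and $E\varepsilon_{it}^4\le K_0$ for all $i$.
- **(C2)** The regressors are independent of the errors. For some $a_1,a_2>0$, we have $a_1I_k\le T^{-1}X_iX_i'\le a_2I_k$ for all $i$.

Nothing is assumed about the dependence between units. Fix any $L\ge50(1+c)$ and set
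$$u_t=\varepsilon_t/\sqrt T,\qquad \bar u_t=u_t\mathbf 1\{|u_t|^2\le L\},\qquad \bar\Sigma=T\,E\bar u_1\bar u_1'.$$
Define the *dependence index*
$$\mathcal D_T=\|\bar\Sigma-I\|_F^2+T\,E(|\bar u_1|^2-c_T)^2+T^2E(\bar u_1'\bar u_2)^4 . \tag{3.1}$$
Its three terms measure correlation, common volatility, and the tendency of a cross-sectional pattern to recur at different dates.

**Theorem 3.1.** *Suppose that (C1) and (C2) hold in model (1.1). Under the SIM-L scheme the following are equivalent.*

*(a) $\mathcal D_T\to\infty$.*

*(b) $PET\to+\infty$ in probability.*

*(c) For some fixed $p\ge2$, $|\Gamma_2|+\dots+|\Gamma_p|\to\infty$ in probability.*

The proof has two steps. The first is a one-sided bound, valid for every sequence of error laws satisfying (C1): for some $\gamma>0$,
$$\Gamma_4\ge\gamma\,\mathcal D_T^{1/2}-O_p(1). \tag{3.2}$$
The second concerns the event $\Omega_T=\{\max_t|u_t|^2\le L\}$:
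$$\mathcal D_T=O(1)\quad\Longrightarrow\quad \Gamma_p\mathbf 1_{\Omega_T}=O_p(1)\ \text{ for every fixed }p. \tag{3.3}$$
Both are proved in Appendix B.

By (3.2), (a) implies (b), and (b) plainly implies (c). If (a) fails, then $\mathcal D_T$ is bounded along a subsequence. Since $T\,\mathbb P(|u_1|^2>L)\le\mathcal D_T/c_T^2$, the probability of $\Omega_T$ stays away from zero along this subsequence. Then (3.3) rules out (c).

In particular, PET is consistent whenever the one-sided or the two-sided $LM_e$ test is. It is also consistent whenever a fixed continuous function of finitely many centred traces diverges.

The exponent four has a combinatorial explanation. Expanding $\operatorname{tr}(\sum_tu_tu_t')^4$ gives fifteen patterns of coinciding dates. Fourteen are non-crossing and produce $nm_4$. The remaining pattern $(s,t,s,t)$ has no counterpart for the second or third power, and it produces the last term of (3.1). For $LM_e$, that term enters through the variance instead.

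**Remark 3.1.** The restriction to traces is needed. Take independent random signs and make two units identical. Then $\mathcal D_T$ is bounded, so no $\Gamma_p$ diverges, although one residual correlation tends to one. A trace of fixed order therefore cannot imitate the maximum correlation.

## 4. A lower bound for all tests, attained by PET

We now compare PET with arbitrary tests. Fix $K>1$, $s_0>1$ and $q\in(4,\infty]$. Let $\mathcal P_q$ be the set of mean-zero laws of $\nu_t$ with $s_0^{-1}\le\sigma_i^2\le s_0$ and $E|\varepsilon_{it}|^q\le K$ for all $i$. For $q=\infty$, the last condition is replaced by $|\varepsilon_{it}|\le K$.

For a test $\phi$, define the size and the worst-case type II error by
$$\alpha_T(\phi)=\sup_{\mathcal P_q,\ H_0}\mathbb P(\phi\text{ rejects}),\qquad \beta_T(\phi)=\sup_{\mathcal P_q,\ \|R-I\|_F\ge\delta_T}\mathbb P(\phi\text{ accepts}),$$
with $\sup\emptyset=0$.

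**Theorem 4.1.** *Consider model (1.1) with errors i.i.d. over time, under (C2) and the SIM-L scheme. In (a)–(c), let $4<q<\infty$, $\theta\in(0,\infty)$ and*
$$\delta_T\sim n\,(K-1)^{2/q}\,(\theta/T)^{1-2/q}. \tag{4.1}$$

*(a) Every test with $\limsup\alpha_T\le\alpha$ has $\liminf\beta_T\ge(1-\alpha)e^{-\theta}$.*

*(b) At every nominal level, $\limsup\beta_T(PET)\le e^{-\theta}$.*

*(c) We have $\inf_\phi\{\alpha_T(\phi)+\beta_T(\phi)\}\to e^{-\theta}$. PET attains this limit when its critical value tends to infinity slowly enough.*

*(d) Let $4<q\le\infty$ and let $\delta_T$ be arbitrary. If $\delta_T/n^{2/q}\to\infty$, then $\beta_T(PET)\to0$ at every nominal level. Otherwise no test with $\limsup\alpha_T<1$ has $\beta_T\to0$.*

The proof is in Appendix C. By (a) and (b), no test of size $\alpha$ can reduce the limiting worst-case type II error of PET by more than the factor $1-\alpha$.

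The lower bound hides the correlation in a rare common shock, a device that goes back to Bahadur and Savage (1956). The main work is to show that no other form of dependence is harder for PET to detect.

## 5. An example that separates PET from $LM_e$

Let $n_0$ be the largest power of two not exceeding $n/2$, and let $0\le m\le n/4$ be an integer. At each date, generate the errors independently as follows.

- The first $n_0$ coordinates are a uniformly chosen column of a Hadamard matrix of order $n_0$, multiplied by a random sign.
- The next $2m$ coordinates form $m$ pairs. The two members of each pair equal the same random sign.
- The remaining coordinates are random signs.

All these choices are independent. Call the resulting law $\mathcal H(m)$. Every error equals $\pm1$, so $\mathcal H(m)$ belongs to every $\mathcal P_q$. Also $\|R-I\|_F^2=2m$.

**Theorem 5.1.** *Consider model (1.1) with errors i.i.d. over time, under (C2) and the SIM-L scheme. Let $4<q\le\infty$, and use the upper-tail $LM_e$ test at any nominal level.*

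*(a) Under $\mathcal H(m)$ with $m=o(\sqrt n)$, the power of $LM_e$ tends to $1/2$. In contrast, $\mathbb P(PET\ge\gamma n)\to1$ for some $\gamma>0$.*

*(b) $\beta_T(LM_e)\to0$ if and only if $\delta_T/\max(n^{2/q},n^{1/4})\to\infty$.*

*(c) If $q>8$, $\delta_T/n^{2/q}\to\infty$ and $\delta_T=o(n^{1/4})$, then $\beta_T(LM_e)\to1/2$.*

The proof is in Appendix D. The resulting boundaries for $\|R-I\|_F$ are:

| Marginal condition | Best test | PET | $LM_e$ |
|---|---|---|---|
| $4<q\le8$ | $n^{2/q}$ | $n^{2/q}$ | $n^{2/q}$ |
| $8<q<\infty$ | $n^{2/q}$ | $n^{2/q}$ | $n^{1/4}$ |
| bounded errors | $1$ | $1$ | $n^{1/4}$ |

In the example, $LM_e$ has order $\sqrt n$ and a random sign, so a two-sided version would reject there. Theorem 5.1 concerns the usual upper-tail test only.

Sampling from an orthogonal basis is a standard extreme case in covariance estimation (Vershynin, 2018). The closest precedent for the mechanism is Canonne, Chen, Kamath, Levi and Waingarten (2021). They test the mean of an arbitrary law on the hypercube, using higher powers of inner products to detect when a lower-order statistic has a large variance. Here the single statistic PET does both jobs.

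## 6. Conclusion

With arbitrary dependence between units, the step from the second to the fourth power strictly enlarges the set of consistently detected alternatives. No further fixed power enlarges it again, and no test improves the limiting minimax risk of PET in Frobenius distance.

These statements do not compare limiting powers strictly between the level and one at particular alternatives. They also leave open growing exponents, serially dependent errors and heterogeneous slopes.

## Appendix A. Moment estimates for the truncated errors

We condition on the regressors and take $T$ large. The constants $C$ and $\gamma>0$, and those implicit in $\lesssim$, depend only on (C1), (C2), $k$, $c$, $L$ and fixed exponents.

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_r$ for the Schatten norms, and $\langle A,B\rangle=\operatorname{tr}A'B$. For a random array, $\|\xi\|_{L^2}^2$ is the expected sum of its squared entries. For random $Y>0$, the notation $X=O_p(Y)$ means that $X/Y$ is tight. Note that $X=O_p(\sqrt Y)$ implies $|X|\le\epsilon Y+O_p(1)$ for every $\epsilon>0$. In this appendix only, $c$ stands for $c_T$.

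Let $Q$ be the spectral projection of $\bar\Sigma$ onto its eigenvalues above $L$, and let $P=I-Q$. Put
$$z_t=P\bar u_t,\quad v_t=Q\bar u_t,\quad \tau=\operatorname{tr}Q\bar\Sigma,\quad S=\sum_tz_tz_t',\quad \Sigma=ES=P\bar\Sigma .$$
Then $|z_t|^2\le L$ and $\|\Sigma\|\le L$. The vectors $z_t$ need not be centred. Write $z=z_1$ and $w=z_2$, denote coordinates by $z[i]$, and set
$$H=T\,E(|z|^2-c)^2,\qquad V=T^2E(z'w)^4,$$
$$J_2=1+\|\Sigma-I\|_F^2+H,\qquad J=J_2+V .$$

The difference $\|\bar\Sigma-I\|_F^2-\|\Sigma-I\|_F^2$ is the sum of $\lambda(\lambda-2)$ over the eigenvalues $\lambda>L$ of $\bar\Sigma$. It therefore lies in $[\tau,\tau^2]$. Also $T\,E|v_1|^4\le L\tau$ and $T^2E(v_1'v_2)^4\le L^2\tau^2$. Minkowski's inequality now gives
$$\mathcal D_T\lesssim(J+\tau)^2,\qquad J+\tau\lesssim(1+\mathcal D_T)^2. \tag{A.1}$$
Moreover,
$$\kappa:=T\sum_iEz[i]^4\le8cK_0+8L\tau,\qquad V\le L^2\operatorname{tr}\Sigma^2\lesssim n. \tag{A.2}$$

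The norm $\|S\|$ need not be tight, and the next lemma is our substitute for a bound on it. It is an analogue for independent samples of the standard bounds on finite-particle Fock spaces (Parthasarathy, 1992). Say that a random array has *degree at most $d$* if it is a sum of square-integrable terms, each depending on at most $d$ of $u_1,\dots,u_T$.

**Lemma A.1.** *If a random matrix $\xi$ with $n$ rows has degree at most $d$, then $\|S\xi\|_{L^2}\le2L(d+2)\|\xi\|_{L^2}$. The same holds when some terms are omitted from $S$.*

*Proof.* Let $E_t$ integrate out $u_t$. The Hoeffding decomposition gives $\sum_t\|\xi-E_t\xi\|_{L^2}^2\le d\|\xi\|^2_{L^2}$. Since $E_t\xi$ is independent of $z_t$,
$$E\langle\xi,S\xi\rangle\le2\sum_tE|z_t'E_t\xi|^2+2L\sum_t\|\xi-E_t\xi\|_{L^2}^2\le2L(d+1)\|\xi\|^2_{L^2}.$$
The matrix $\eta=S\xi$ has degree at most $d+1$. The Cauchy–Schwarz inequality for the nonnegative form $E\langle\cdot,S\,\cdot\rangle$ yields
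$$\|\eta\|_{L^2}^2=E\langle\eta,S\xi\rangle\le2L(d+2)\|\eta\|_{L^2}\|\xi\|_{L^2}.\qquad\square$$

Let $\dot S=S-zz'$ and $\ddot S=\dot S-ww'$. Put $\varphi_j=z'\dot S^jz$ and $\psi_j=w'\ddot S^jw$. We use three rules.

**(R1)** Conditionally on $z$, multiplying an array of bounded degree by a fixed polynomial in the $\varphi_j$ increases its $L^2$ norm by at most a constant factor. To see this, arrange the array as a row $\xi'$ and apply Lemma A.1 to $\varphi_j\xi'=z'\dot S^j(z\xi')$. The same holds for the $\psi_j$ conditionally on $(z,w)$.

**(R2)** If $B$ is independent of $z$, then $T\,E(z'Bz)^2\le LT\,E|Bz|^2\le L^2E\|B\|_F^2$. By duality, $\|T\,Ef(z)zz'\|_F^2\le L^2T\,Ef(z)^2$.

**(R3)** The tensor $M=T\,Ez^{\otimes4}$ has squared norm $V$. Put $M_{ablh}=(\ddot S^a\otimes\ddot S^b\otimes\ddot S^l\otimes\ddot S^h)M$. Applying Lemma A.1 to one index at a time gives $\|M_{ablh}\|^2_{L^2}\lesssim V$. Consequently,
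$$T^2E(z'\ddot S^aw)^2(z'\ddot S^bw)^2=E\langle M,M_{aabb}\rangle\lesssim V,$$
$$T^2\sum_iE(\ddot S^az)[i]^2(\ddot S^bw)[i]^2(w'\ddot S^lz)^2=E\langle M_{aall},\Theta M_{bb00}\rangle\lesssim V.$$
Here $\Theta$ is the orthogonal projection that retains the entries whose first two indices agree.

Define polynomials by $\pi_0=1$ and $\pi_{j+1}(\varphi)=\sum_{b=0}^j\varphi_b\pi_{j-b}(\varphi)$. Expanding $(\dot S+zz')^j$ gives
$$S^j-\dot S^j=\sum_{a+b<j}\pi_{j-1-a-b}(\varphi)\,\dot S^azz'\dot S^b,\qquad z'S^j=\sum_{b=0}^j\pi_{j-b}(\varphi)\,z'\dot S^b. \tag{A.3}$$
The same identities hold with $(\dot S,\ddot S,w,\psi)$ in place of $(S,\dot S,z,\varphi)$. By (R1), both $\|S^j-\dot S^j\|_{L^2}$ and $E\operatorname{tr}(S^j-\dot S^j)$ are $O(1)$.

With $\bar\varphi_b=cm_b$, induction from (2.1) gives
$$\pi_{j+1}(\bar\varphi)=cm_{j+1},\qquad \sum_{b=0}^j\pi_{j-b}(\bar\varphi)m_b=m_{j+1}. \tag{A.4}$$

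We use the Efron–Stein inequality in the form $\operatorname{var}f\le\sum_tE(f-f_t)^2$, where $f_t$ is any function not involving the $t$th variable (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). Finally, put
$$x=\operatorname{tr}\Sigma-n,\qquad F_j=\operatorname{tr}S^j-nm_j-jm_j(\operatorname{tr}S-n),\qquad \rho_j^2=\sum_i\{(S^j)_{ii}-m_j\}^2 .$$

**Lemma A.2.** *For every fixed $j\ge0$:*

*(a) $\|ES^j-m_jI\|_F^2\lesssim J$.*

*(b) $T\,E\{f(\varphi)-f(\bar\varphi)\}^2\lesssim J$ for every fixed polynomial $f$ in $\varphi_0,\dots,\varphi_j$.*

*(c) $\operatorname{var}F_j\lesssim J$ and $|EF_j|\lesssim J$.*

*(d) $E\rho_j^2\lesssim J+\tau$, and $E\rho_2^2\lesssim J_2+\tau$.*

*Proof of (a) and (b).* Statement (a) is trivial for $j=0$. Assume it for all indices up to $j$, and let $l\le j$. Then
$$E(\varphi_l\mid z)-\bar\varphi_l=z'(E\dot S^l-m_lI)z+m_l(|z|^2-c).$$
By (R2), this has second moment $O(J/T)$.

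Efron–Stein, (A.3), (R1) and (R3) give
$$T\,E\operatorname{var}(\varphi_l\mid z)\lesssim\sum_{a+b<l}T^2E(z'\ddot S^aw)^2(z'\ddot S^bw)^2\lesssim V.$$
Hence $T\,E(\varphi_l-\bar\varphi_l)^2\lesssim J$. Write $f(\varphi)-f(\bar\varphi)=\sum_l(\varphi_l-\bar\varphi_l)f_l(\varphi)$ with polynomials $f_l$. Then (R1) proves (b) for $j$.

Next, (A.3) gives
$$ES^{j+1}=\sum_bT\,E\,\pi_{j-b}(\varphi)zz'\dot S^b.$$
For deterministic $B$ with $\|B\|_F=1$, part (b), (R2) and Lemma A.1 show that
$$\big|T\,E\{\pi_{j-b}(\varphi)-\pi_{j-b}(\bar\varphi)\}z'\dot S^bBz\big|\lesssim\sqrt J\,\|\dot S^bB\|_{L^2}\lesssim\sqrt J .$$
So, up to $O(\sqrt J)$ in Frobenius norm, $ES^{j+1}$ equals $\sum_b\pi_{j-b}(\bar\varphi)\,\Sigma\,E\dot S^b$. By the induction hypothesis and (A.4), this equals $m_{j+1}I$ up to the same order. The induction is complete.

*Proof of (c).* By (A.3), $\operatorname{tr}S^j-\operatorname{tr}\dot S^j$ is a polynomial $f(\varphi)$. Apply Efron–Stein with $f_1=\operatorname{tr}\dot S^j+f(\bar\varphi)$, and symmetrically for the other dates. Part (b) gives $\operatorname{var}\operatorname{tr}S^j\lesssim J$, and so $\operatorname{var}F_j\lesssim J$.

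Let $e_j=E\operatorname{tr}S^j-nm_j$. We show by induction that $e_j=jm_jx+O(J)$, starting from $e_0=0$. For $b\le j$, part (a) gives
$$T\,E(\varphi_b-\bar\varphi_b)=\operatorname{tr}(\Sigma E\dot S^b)-nm_b=e_b+m_bx+O(J)=(b+1)m_bx+O(J).$$
Also $e_{j+1}=T\,E\{\pi_{j+1}(\varphi)-\pi_{j+1}(\bar\varphi)\}$. Expand this at $\bar\varphi$. Each remainder term is a product $(\varphi_a-\bar\varphi_a)(\varphi_b-\bar\varphi_b)$ times a polynomial, and contributes $O(J)$ by (b) and Cauchy–Schwarz. Thus
$$e_{j+1}=x\sum_b(b+1)m_b\,\partial_b\pi_{j+1}(\bar\varphi)+O(J).$$
If $\varphi_b$ is given weight $b+1$, then $\pi_{j+1}$ is homogeneous of weight $j+1$. By Euler's identity and (A.4), the last sum equals $(j+1)m_{j+1}$.

*Proof of (d).* In view of (a), it suffices to bound the variances. Efron–Stein, (A.3) and (R1) give
$$\sum_i\operatorname{var}(S^j)_{ii}\lesssim\max_{a<j}T\sum_iE(\dot S^az)[i]^4 .$$
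Fix $a$, and put $\xi_i=(\dot S^az)[i]$, $\ddot\xi_i=(\ddot S^az)[i]$ and $\eta_i=\xi_i-\ddot\xi_i$. By (A.3), $\eta_i$ is a sum of boundedly many terms of the form $\pi(\psi)(w'\ddot S^lz)(\ddot S^bw)[i]$.

Let $E_z$ denote expectation given $z$. Applying Efron–Stein to $\xi_i^2$ and to $\xi_i$, we obtain
$$E_z\xi_i^4\le T\,E_z(8\ddot\xi_i^2\eta_i^2+2\eta_i^4)+2(T\,E_z\eta_i^2)^2+2(E_z\xi_i)^4 .$$
We apply $T\sum_iE$ to each of the three terms.

- The first contributes $O(V)$, by (R1), (R3) and the bound $\sum_i(\ddot S^bw)[i]^4\le\psi_{2b}^2$.
- For the second, (R1) gives $T\,E_z\eta_i^2\lesssim\sum_{b,l}z'B_i^{bl}z$, where $B_i^{bl}$ is the slice $(i,i,\cdot,\cdot)$ of $EM_{bbll}$. Since $\sum_i\|B_i^{bl}\|_F^2\lesssim V$, rule (R2) shows that the contribution is $O(V)$.
- For the third, $E_z\xi=m_az+Bz$ with $B=E\dot S^a-m_aI$. Lemma A.1 gives $\|B\|\lesssim1$, and (a) gives $\|B\|_F^2\lesssim J$. The contribution is at most a constant times $\kappa+T\,E|Bz|^2\lesssim\kappa+J$.

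With (A.2), this proves the first claim.

For $j=2$, we have
$$ES^2=(1-T^{-1})\Sigma^2+c\Sigma+T\,E(|z|^2-c)zz'.$$
So (R2) gives $\|ES^2-m_2I\|_F^2\lesssim J_2$. Further,
$$(S^2-\dot S^2)_{ii}=2z[i](\dot Sz)[i]+|z|^2z[i]^2,$$
$$E_z(\dot Sz)[i]^2\le(\Sigma z)[i]^2+T\,E_zw[i]^2(w'z)^2.$$
Efron–Stein and (R2) therefore yield
$$\sum_i\operatorname{var}(S^2)_{ii}\lesssim\kappa+T\,E|(\Sigma-I)z|^2+\sum_i\|T\,Ez[i]^2zz'\|_F^2\lesssim\kappa+J_2 .\qquad\square$$

**Lemma A.3.** *We have $EF_4\ge3\|\Sigma-I\|_F^2+3c^2H+V-C$. Consequently, $F_4\ge\gamma J-O_p(1)$.*

*Proof.* Put $r=|z|^2$. Sorting the four dates in $\operatorname{tr}S^4$ by their coincidences gives
$$\begin{aligned}E\operatorname{tr}S^4={}&\operatorname{tr}\Sigma^4+4T\,E(r\,z'\Sigma^2z)+2T\,E(z'\Sigma z)^2+4T\,E(r^2z'\Sigma z)\\&+2\|T\,E\,rzz'\|_F^2+T\,Er^4+V+O(1).\end{aligned}$$
Each of the seven terms is $O(n)$, so replacing falling factorials by powers of $T$ costs only $O(1)$.

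For $s,b\ge0$ we have $s^4\ge b^4+4b^3(s-b)+3b^2(s-b)^2$. Hence
$$\operatorname{tr}\Sigma^4\ge n+4x+3\|\Sigma-I\|_F^2,\qquad T\,Er^4\ge c^3(n+4x)+3c^2H .$$
Cauchy–Schwarz and $(1+x/n)^4\ge1+4x/n$ give
$$T\,E(z'\Sigma z)^2\ge\frac{(\operatorname{tr}\Sigma^2)^2}T\ge c(n+4x),$$
$$\|T\,E\,rzz'\|_F^2\ge\frac{(T\,Er^2)^2}n\ge c^2(n+4x).$$

For the two mixed terms, let $(a,b)$ be $(1,2)$ or $(2,1)$. For $r,\lambda>0$,
$$(r/c)^a\lambda^b\ge1+a\log(r/c)+b\log\lambda\ge4-ac/r-b/\lambda .$$
Let $(\lambda_l,f_l)$ run over the eigenpairs of $\Sigma$ with $\lambda_l>0$. Take $\lambda=\lambda_l$, multiply by $(f_l'z)^2$, and apply $T\,E\sum_l$ on $\{z\ne0\}$. This gives
$$c^{-a}T\,E(r^az'\Sigma^bz)\ge4(n+x)-acT-bn=n+4x .$$

Adding these bounds, the coefficient of $n+4x$ is $1+6c+6c^2+c^3=m_4$. This proves the first claim. The second follows from Lemma A.2(c). $\square$

Let $A_t=z_tz_t'-\Sigma/T$, $h_{st}=\langle A_s,A_t\rangle$ and $\Xi=\sum_{s\ne t}h_{st}$.

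**Lemma A.4.** *We have $F_2=\Xi+J_2+O_p(\sqrt{J_2})$ and $E\Xi^2\lesssim1+V$. If $V\to\infty$, then $\Xi/\sqrt{2V}\Rightarrow N(0,1)$.*

*Proof.* Direct calculation gives
$$E\operatorname{tr}S^2=T\,E|z|^4+(1-T^{-1})\operatorname{tr}\Sigma^2=m_2(n+2x)+J_2+O(1).$$
Thus $EF_2=J_2+O(1)$. Up to an additive constant, $F_2-\Xi$ is the sum of the i.i.d. variables
$$|z_t|^4+2(1-T^{-1})z_t'\Sigma z_t-2m_2|z_t|^2.$$
Write $z'\Sigma z=|z|^2+z'(\Sigma-I)z$ and use (R2). The variance of the sum is $O(J_2)$, which proves the first claim.

Let $\mathcal K=T\operatorname{cov}(\operatorname{vec}zz')$ and $v=\|\mathcal K\|_F$. By (R2), $\|\mathcal K\|\le L^2$. The uncentred version of $\mathcal K$ has Frobenius norm $\sqrt V$, and centring changes this norm by at most $\operatorname{tr}\Sigma^2/T=O(1)$. Hence $v=\sqrt V+O(1)$, and $E\Xi^2=2(1-T^{-1})v^2$.

By de Jong (1987, Proposition 3.2), a degenerate sum such as $\Xi$, divided by its standard deviation, is asymptotically standard normal if
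$$T^2Eh_{12}^4,\qquad T^3Eh_{12}^2h_{13}^2,\qquad T^4Eh_{12}h_{23}h_{34}h_{41}$$
are all $o((E\Xi^2)^2)$. Here $|h_{12}|\le C$ and $T\,E(h_{12}^2\mid z_1)\le C$, so the first two are $O(v^2)$. The third equals $\operatorname{tr}\mathcal K^4\le L^4v^2$. $\square$

## Appendix B. Proof of the key estimates (3.2) and (3.3)

Let $U=(u_1,\dots,u_T)$, and let $\Pi$ be the diagonal projection onto the dates with $|u_t|^2\le L$. Split $U$ into the three mutually orthogonal parts
$$U_0=PU\Pi,\qquad U_1=QU\Pi,\qquad U_2=U(I-\Pi).$$
Then $S=U_0U_0'$ and $\Omega_T=\{U_2=0\}$. Set
$$N^2=\|U_1\|_F^2+\|U_2\|_F^2,\qquad G_p=\|U_1\|_{2p}^{2p}+\|U_2\|_{2p}^{2p}.$$

Put $\iota=T^{-1/2}(1,\dots,1)'$ and $g=U\iota$. Using $Ez_tv_t'=0$ and $T|Ez|^2\le L$, we find
$$E\|U\|_F^2=n,\quad E|g|^2=c_T,\quad E|U_0\iota|^2\le2L,\quad E\|U_0U_1'\|_F^2\le L\tau . \tag{B.1}$$
These four arrays have degree one. By Lemma A.1, the bounds persist up to constants after multiplication by a fixed power of $S$.

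The matrix of scaled residuals $\hat\nu_{it}/(\sigma_i\sqrt T)$ is
$$\hat U=U-g\iota'-W,\qquad W=\sum_{l=1}^k\omega_lC_l,\qquad \omega=\sqrt n(\hat\beta-\beta),$$
where $C_l$ has entries $\tilde x_{itl}/(\sigma_i\sqrt{nT})$. Each row of $C_l$ has norm $O(n^{-1/2})$, and $W\iota=0$.

Let $\ell_i$ be the norm of the $i$th row of $\hat U$. Put $D=\operatorname{diag}(\ell_i^{-1})$ and $Z=D\hat U$, so that $\hat R=ZZ'$.

**Lemma B.1.**

*(a) $|\omega|=O_p((1+N)/\sqrt T)$.*

*(b) $\mathbb P(\|D\|\le2)\to1$. The norms $\|Z-U\|_F$, $\|D-I\|_F$ and $\|D^2-I\|_F$ are $O_p(1)$.*

*(c) Both $2\operatorname{tr}(D-I)$ and $\operatorname{tr}(D^2-I)$ equal $n-\operatorname{tr}S-N^2+O_p(1+N)$.*

*Proof.* (a) Let $B_l$ have entries $\sigma_i\tilde x_{itl}/\sqrt{nT}$. Then $\|B_l\|_F\lesssim1$ and $B_l\iota=0$. By (C2), $|\omega|\lesssim\max_l|\langle B_l,U\rangle|$.

The variable $\langle B_l,U_0\rangle$ has mean zero and variance at most $L\|B_l\|_F^2/T$. Given the unordered collection of columns of $U-U_0$, their order is uniformly distributed. The conditional second moment of $\langle B_l,U-U_0\rangle$ is therefore
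$$\frac{\|B_l'(U-U_0)(I-\iota\iota')\|_F^2}{T-1}\lesssim\frac{N^2}T .$$
This proves (a).

(b) Since $N^2=O_p(n)$, part (a) gives $\omega=O_p(1)$. Hence $\|\hat U-U\|_F=O_p(1)$. Because $\sum_iEg[i]^4=O(1/T)$, the largest row norm of $\hat U-U$ is $o_p(1)$.

Let $s_i=T^{-1}\sum_t\varepsilon_{it}^2$ be the squared row norms of $U$. Then $\sum_iE(s_i-1)^2\le c_TK_0$. Chernoff's bound, with $e^{-y}\le1-y+y^2/2$ for $y\ge0$, gives $\mathbb P(s_i\le1/2)\le e^{-T/(8K_0)}$.

It follows that $\min_i\ell_i\ge1/2$ with probability tending to one, and that
$$\|Z-\hat U\|_F^2=\sum_i(\ell_i-1)^2=O_p(1).$$
These facts imply (b).

(c) For $\ell\ge1/2$, both $2(\ell^{-1}-1)$ and $\ell^{-2}-1$ equal $1-\ell^2+O((\ell-1)^2)$. By (a),
$$\sum_i\ell_i^2=\|U\|_F^2-|g|^2-2\langle U,W\rangle+\|W\|_F^2=\operatorname{tr}S+N^2+O_p(1+N).\qquad\square$$

### B.1 Main calculations

**Proposition B.1.** *Under (C1), (C2) and SIM-L,*
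$$\Gamma_4\ge\gamma(J+\tau+N^2)-O_p(1),\qquad \Gamma_2\ge\Xi+\gamma(J_2+G_2)-O_p(1).$$

*Proof.* Let $p\in\{2,4\}$. For nonnegative definite $A$ and $B$, every term in the expansion of $\operatorname{tr}(A+B)^p$ is nonnegative. Thus $\operatorname{tr}(A+B)^p\ge\operatorname{tr}A^p+\operatorname{tr}B^p$. Using this twice,
$$\operatorname{tr}\hat R^p\ge\|PZ\Pi\|_{2p}^{2p}+\|QZ\Pi\|_{2p}^{2p}+\|Z(I-\Pi)\|_{2p}^{2p}.$$
Since $\|Z-U\|_F=O_p(1)$, the last two terms add up to at least $G_p/2-O_p(1)$.

Put $B=S^{p-1}U_0$, so that $B=PB\Pi$. Convexity of $\|\cdot\|_{2p}^{2p}$ gives
$$\|PZ\Pi\|_{2p}^{2p}\ge\operatorname{tr}S^p+2p\langle B,Z-U\rangle .$$
We have $Z-U=(D-I)U-Dg\iota'-DW$ and $BU'=S^p+S^{p-1}U_0U_1'$. By (B.1), Lemma A.1 and Lemma B.1,
$$\begin{aligned}\langle B,(D-I)U\rangle&=m_p\operatorname{tr}(D-I)+O_p(1+\rho_p+\sqrt\tau),\\ |\langle B,Dg\iota'\rangle|&\le\|D\|\,|g|\,|B\iota|=O_p(1),\\ |\langle B,DW\rangle|&\le\|D\|\,\|B\|_F\|W\|_F=O_p(1+N).\end{aligned}$$
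Together with Lemma B.1(c), these estimates show that
$$\Gamma_p\ge F_p+\tfrac12G_p-pm_pN^2-O_p(1+N+\sqrt\tau+\rho_p). \tag{B.2}$$

It remains to show that $G_p$ absorbs the term in $N^2$. The variable $\|U_1\|_F^2$ has mean $\tau$ and variance at most $L\tau$. Hence $\tau\le\frac43\|U_1\|_F^2+O_p(1)$.

The rank of $U_1$ is at most $\tau/L$, and $\lambda\le L/2+(2/L)^{p-1}\lambda^p$ for $\lambda\ge0$. Therefore
$$\|U_1\|_F^2\le\tau/2+(2/L)^{p-1}\|U_1\|_{2p}^{2p}.$$
Every nonzero diagonal entry of $U_2'U_2$ exceeds $L$, so $\|U_2\|_{2p}^{2p}\ge L^{p-1}\|U_2\|_F^2$. Combining these bounds,
$$N^2\le3(2/L)^{p-1}G_p+O_p(1),\qquad \tau\le\tfrac43N^2+O_p(1). \tag{B.3}$$

Our choice of $L$ ensures that $3pm_p(2/L)^{p-1}\le1/4$ for large $T$. Thus (B.2) becomes
$$\Gamma_p\ge F_p+\tfrac14G_p-O_p\big(\sqrt{1+G_p}+\rho_p\big).$$
By Lemma A.2(d) and (B.3), $\rho_4=O_p(\sqrt{J+G_4})$ and $\rho_2=O_p(\sqrt{J_2+G_2})$. Insert Lemmas A.3 and A.4 and absorb the square roots. This gives the bound on $\Gamma_2$, and also $\Gamma_4\ge\gamma(J+G_4)-O_p(1)$. A last use of (B.3) completes the proof. $\square$

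**Proposition B.2.** *Suppose in addition that $\tau=O(1)$. Then, on $\Omega_T$ and for every fixed $p\ge2$,*
$$\Gamma_p=F_p+O_p\Big(\big(1+\max_{j\le2p}\rho_j\big)^p\Big),\qquad \Gamma_2=F_2+O_p(1+\rho_2).$$

*Proof.* All estimates in this proof are restricted to $\Omega_T$. There $N=O_p(1)$, so $\omega=O_p(T^{-1/2})$. With $\hat S=\hat U\hat U'$,
$$\hat S-S=(U_0U_1')Q+Q(U_0U_1')'+U_1U_1'-gg'-UW'-WU'+WW'.$$
Each term has the form $AB'$ with $\|S^aA\|_F\|S^bB\|_F=O_p(1)$ for all fixed $a,b$. This follows from Lemma A.1, (B.1), the bounds $\|Q\|_F^2\le\tau$ and $E\|U_1\|_F^2=\tau$, and
$$\|S^bW\|_F\le\sum_l|\omega_l|\,\|S^bC_l\|_F=O_p(T^{-1/2}).$$
Consequently $\|S^a(\hat S-S)S^b\|_1=O_p(1)$. Every term in the expansion of $\hat S^j-S^j$ is a product of such matrices. Hence
$$\|\hat S^j-S^j\|_1=O_p(1)\quad\text{for every fixed }j. \tag{B.4}$$

Let $\Delta=D^2-I$, and expand $\operatorname{tr}\hat R^p=\operatorname{tr}\{(I+\Delta)\hat S\}^p$. By (B.4), the term without $\Delta$ is $\operatorname{tr}S^p+O_p(1)$. By (B.4) and Lemma B.1, the terms with one factor $\Delta$ add up to
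$$p\operatorname{tr}(\Delta\hat S^p)=-pm_p(\operatorname{tr}S-n)+O_p(1+\rho_p).$$
Every other term has the form $\operatorname{tr}(\Delta\hat S^{a_1}\cdots\Delta\hat S^{a_h})$ with $h\ge2$ and $\sum_l a_l=p$. Its absolute value is at most $\prod_l\|\Delta\hat S^{a_l}\|_F$, and
$$\|\Delta\hat S^a\|_F^2\le\|\Delta\|_F^2\max_i(\hat S^{2a})_{ii}=O_p(1+\rho_{2a}).$$
Both claims follow. $\square$

Estimate (3.2) follows from Proposition B.1 and (A.1). If $\mathcal D_T=O(1)$, then $J+\tau=O(1)$ by (A.1). Lemma A.2 then shows that every $F_j$ and every $\rho_j$ is $O_p(1)$. Proposition B.2 gives (3.3).

## Appendix C. Proof of Theorem 4.1

All preceding results hold for arbitrary sequences of laws, and along subsequences. To bound a supremum over $\mathcal P_q$, it therefore suffices to treat one arbitrary sequence of laws.

For a threshold $\Lambda\ge L$, put $R_\Lambda=T\,Eu_1u_1'\mathbf 1\{|u_1|^2\le\Lambda\}$.

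**Lemma C.1.** *If $L\le\Lambda=o(d_T)$ and $\|R_\Lambda-I\|_F\ge d_T$, then $\mathbb P(J_2+G_2\ge d_T^2/36)\to1$.*

*Proof.* Write $R_\Lambda-I=(\Sigma-I)+Q\bar\Sigma+(R_\Lambda-\bar\Sigma)$. One of the three terms has Frobenius norm at least $d_T/3$. If it is the first, we are done.

Otherwise call that term $A$. Then $A=E\hat A$, where $\hat A=\sum_ta_ta_t'$ and $a_t$ is either $v_t$ or $u_t\mathbf 1\{L<|u_t|^2\le\Lambda\}$. In the first case $\hat A=U_1U_1'$, and in the second $0\le\hat A\le U_2U_2'$. In both cases $G_2\ge\|\hat A\|_F^2$.

The variable $\langle\hat A,A\rangle$ has mean $\|A\|_F^2$ and variance at most $T\,E(a_1'Aa_1)^2\le\Lambda\|A\|_F^3$. By Chebyshev's inequality, $\|\hat A\|_F\ge\|A\|_F/2$ with probability at least $1-12\Lambda/d_T$. $\square$

*Proof of (a).* Fix $\theta'>\theta$, and put
$$\varpi=\theta'/T,\qquad a=\Big(\frac{K-1}\varpi\Big)^{1/q},\qquad b^2=\frac{1-\varpi a^2}{1-\varpi}.$$
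For large $T$ we have $0<b\le1$, and $b\to1$.

With probability $1-\varpi$, let $\nu_t$ consist of independent random signs. With probability $\varpi$, let it be $\pm(a/b)(1,\dots,1)'$ with a random sign. Then $\sigma_i^2=b^{-2}$ and $E|\varepsilon_{it}|^q\le\varpi a^q+1=K$, so this law belongs to $\mathcal P_q$. For large $T$,
$$\|R-I\|_F=\sqrt{n(n-1)}\,\varpi a^2\ge\delta_T .$$

With probability $(1-\varpi)^T$, no common shock occurs. Conditionally on this event, the sample has a null law in $\mathcal P_q$. Hence every test satisfies
$$\beta_T\ge(1-\theta'/T)^T(1-\alpha_T). \tag{C.1}$$
Let $T\to\infty$ and then $\theta'\downarrow\theta$.

*Proof of (b).* Fix $\theta'\in(0,\theta)$. Take $\Lambda=\sqrt{\delta_T}$ and $\mathcal A=\{|u_1|^2>\Lambda\}$. By passing to subsequences, we may treat two cases separately.

Suppose first that $T\,\mathbb P(\mathcal A)\ge\theta'$. Then $N^2\ge\Lambda$ with probability at least $1-e^{-\theta'}$. Since $\Lambda\to\infty$, Proposition B.1 bounds the acceptance probability of PET by $e^{-\theta'}+o(1)$.

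Suppose next that $T\,\mathbb P(\mathcal A)<\theta'$. By Hölder's inequality, $E\varepsilon_{i1}^2\mathbf 1_{\mathcal A}\to0$ uniformly in $i$. Jensen's inequality then gives $E|\varepsilon_{i1}|^q\mathbf 1_{\mathcal A^c}\ge1-o(1)$. A second use of Hölder's inequality yields
$$\|R-R_\Lambda\|_F\le\sum_iE\varepsilon_{i1}^2\mathbf 1_{\mathcal A}\le n\{K-1+o(1)\}^{2/q}(\theta'/T)^{1-2/q}.$$
By (4.1), $\|R_\Lambda-I\|_F$ is at least a positive multiple of $\delta_T$. Lemma C.1 and the bound $G_2\le N^4$ show that $J+N^2\to\infty$ in probability. By Proposition B.1, PET rejects with probability tending to one.

Now let $\theta'\uparrow\theta$.

*Proof of (c).* Inequality (C.1) gives $\alpha_T+\beta_T\ge(1-\theta'/T)^T$ for every $\theta'>\theta$ and large $T$. This is the lower bound.

Part (b) holds for every fixed critical value. By a diagonal argument, it also holds for critical values that diverge slowly enough. It remains to show that PET is tight along every sequence of null laws in $\mathcal P_q$.

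Under $H_0$, Rosenthal's inequality gives $E\big||\varepsilon_1|^2-n\big|^{q/2}=O(n^{q/4})$. Thus $\mathbb P(\Omega_T^c)=O(T^{1-q/4})\to0$.

Also $T\,E(|u_1|^2-c_T)^2=O(1)$. On $\{|u_1|^2>L\}$, both $|u_1|^2$ and $c_T^2$ are at most $C(|u_1|^2-c_T)^2$. The first two terms of $\mathcal D_T$ are therefore bounded. The third is at most $(3n^2+nK_0^2)/T^2$. Tightness follows from (3.3).

*Proof of (d).* Suppose that $\delta_T/n^{2/q}\to\infty$. Choose $\Lambda$ with $\Lambda/n^{2/q}\to\infty$ and $\Lambda=o(\delta_T)$. For finite $q$,
$$\|R-R_\Lambda\|_F\le T\Lambda^{1-q/2}E|u_1|^q=o(\Lambda),$$
because $E|u_1|^q\le c_T^{q/2}K$. For $q=\infty$, we have $R_\Lambda=R$ for large $T$. Lemma C.1 gives
$$\mathbb P(J_2+G_2\ge\delta_T^2/144)\to1. \tag{C.2}$$
So PET is consistent by Proposition B.1.

Otherwise $\delta_T=O(n^{2/q})$ along a subsequence, and (C.1) applies there for a large enough $\theta'$. For $q=\infty$, use the construction in (a) with $a=b=1$. It gives $\|R-I\|_F\to c\theta'$. $\square$

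## Appendix D. Proof of Theorem 5.1

*Proof of (a).* Under $\mathcal H(m)$ we have $|u_t|^2=c_T$ and $\|R\|\le2$. Hence $U=U_0$, $\tau=H=0$ and $J_2=1+2m$.

The Hadamard blocks at two dates have inner product $\pm n_0$ with probability $1/n_0$, and zero otherwise. The rest of $\varepsilon_1'\varepsilon_2$ is independent of this inner product and has mean zero. By Jensen's inequality,
$$V\ge n_0^3/T^2\ge\gamma n .$$
Proposition B.1 gives the claim about PET.

Now let $m=O(\sqrt n)$. Proposition B.2, Lemma A.2(d) and Lemma A.4 give $\Gamma_2=\Xi+2m+O_p(n^{1/4})$. By the central limit theorem in Lemma A.4,
$$\mathbb P(LM_e\text{ accepts})=\Phi\big(-2m/\sqrt{2V}\big)+o(1). \tag{D.1}$$
This probability stays away from zero, and it tends to $1/2$ if $m=o(\sqrt n)$.

*Proof of (b).* Suppose that $\delta_T/\max(n^{2/q},n^{1/4})\to\infty$. By (A.2) and Lemma A.4, $\Xi=O_p(\sqrt n)=o_p(\delta_T^2)$. Then (C.2) and Proposition B.1 show that $LM_e\to+\infty$ in probability.

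For the converse there are two cases. If $\delta_T=O(n^{1/4})$ along a subsequence, apply (D.1) with $m=\lceil\delta_T^2/2\rceil$.

If instead $q<8$ and $\delta_T=O(n^{2/q})$ along a subsequence, use the common-shock construction of Appendix C with $\mathcal H(0)$ in place of the independent signs. The marginal laws and the correlation matrix are unchanged. For a large enough $\theta'$, (D.1) shows that $\beta_T(LM_e)\ge e^{-\theta'}/2-o(1)$ along the subsequence.

*Proof of (c).* Part (a) with $m=\lceil\delta_T^2/2\rceil$ gives $\liminf\beta_T(LM_e)\ge1/2$.

For the reverse inequality, take any sequence of alternatives. By (C.2) and Proposition B.1, $\Gamma_2-\Xi\to+\infty$ in probability. Along a subsequence on which $V$ is bounded, $\Xi=O_p(1)$ and the power tends to one. Along a subsequence on which $V\to\infty$, Lemma A.4 gives $\mathbb P(\Xi\ge0)\to1/2$, so the power is at least $1/2-o(1)$. Hence $\limsup\beta_T(LM_e)\le1/2$. $\square$
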